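# Competing with the Best Line Sizes in Granularity-Change Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

In Granularity-Change (GC) Caching, a miss may load any subset of a block of $B$ items at unit cost. An online cache with twice the space of the offline optimum still loses a factor of $\Theta(B)$. We ask how much of this loss remains when the offline cache can load only *lines*: runs of consecutive items whose position and length it chooses anew for each load. The online cache remains an ordinary GC cache, of size $k\ge B$.

Against offline size $h=k/2$, the optimal competitive ratio is $\Theta(\log B)$ if the offline cache may trim its lines. It is $\Theta(\log\log B)$ if lines must be evicted whole, and $\Theta(\log^* B)$ if the offline cache also holds at most one line per block. We determine these ratios up to constant factors for every $h\le k/2$. The upper bounds are deterministic, and the lower bounds hold for randomized policies. For $h\le k/8$, a single deterministic policy attains all the bounds without knowing $h$.

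## 1 Introduction

Every cache must decide how much data to bring in on a miss. Beckmann, Gibbons, and McGuffey [1] study this decision through the GC Caching Problem, in which any subset of a block can be loaded for the price of one item. Their two baselines sit at opposite extremes: an Item Cache loads one item, and a Block Cache loads a whole block. This paper asks about the sizes in between. *Can an online policy compete with a cache that picks the best line size, in hindsight, for every load?*

***Why compare against lines?*** Spatial locality is a statement about nearby addresses, but the GC model has no notion of distance within a block. Its offline optimum can pick out exactly those items that will be used, however scattered they are. A cache with adjustable line size [3, 4] has a more limited freedom, since it chooses a contiguous range. The known bounds do not say whether the $\Theta(B)$ penalty is the cost of guessing a scattered set or the cost of guessing a granularity. We show that the second cost is far smaller, but not constant.

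***What is known about this comparison?*** Write $c=k/h$. For $c\ge2$, constant ratios are achievable when the units of transfer are fixed in advance, whether their sizes are equal [5] or not [6]. For GC Caching with $c\ge 2$ and $h\gg B$, the bounds of [1] give a deterministic ratio of $\Theta(1+B/c)$. The upper bound is attained by their policy Item-Block Layered Partitioning (IBLP). Coester, Levin, Naor, and Talmon [2] show that randomized policies also lose $\Omega(B)$ when $c$ is constant. We know of no earlier upper bound against line caches better than $O(B)$ for constant $c$. IBLP itself loses $\Omega(B/c)$ against even the weakest of them (Section 2).

Several of our tools have precedents. Measuring cache usage as area in a space–time diagram follows [1], and charging rent in proportion to size follows Young's Landlord [6]. Our first policy uses the multiplicative updates of Winnow [7] and online set cover [8]. It adds a weight floor and weight sharing, as in algorithms that track a changing target [9, 10], and it rounds by thresholding, as in [2].

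Our $\log\log B$ lower bound builds on an idea of Chen, Pach, Szegedy, and Tardos [11] and Pach and Tardos [12]: a random point set contains unusual rectangles once many aspect ratios are available. They need one such rectangle for each candidate subset of points. We need to cover nearly all the points with few rectangles of small total area.

***Contributions.*** Table 1 summarizes the results, which assume $k\ge B$ and $c\ge2$.

*(i)* We define line caches, a family of comparators that includes both baselines of [1].

*(ii)* We prove lower bounds for randomized policies against each kind of line cache. The $\log\log B$ bound holds on uniformly random traces.

*(iii)* We give two deterministic policies, Weighted Windows and Padded Hull, that together match these bounds up to constant factors.

*(iv)* We combine them into one policy that matches every bound for all $h\le k/8$ at once.

## 2 The Model

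Items are partitioned into blocks of at most $B$ items, and the items of each block are numbered $0,1,2,\dots$. An online *GC policy* holds at most $k$ items and starts empty. On a miss, it loads a subset of the requested item's block that contains that item, and it evicts whatever it chooses. Its cost is its number of misses.

**Definition 1.** A *line* is a nonempty set of consecutive items of one block. A *line cache* of size $h$ starts empty and holds a collection of lines of total length at most $h$. Each request must lie in a held line when it is served. Loading a line costs 1, and evicting one is free.

- A *trimming* cache may also shorten a line at either end for free.
- A *rigid* cache may not.
- A *single-line* cache never holds two lines from the same block.

Delaying each load until it is first needed turns a line cache into a GC cache of no greater size or cost. Item Caches and Block Caches are rigid line caches, as are caches with any fixed line size.

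A policy is $\rho$-*competitive* against a class of line caches if its expected cost on every trace is at most $\rho\cdot\mathrm{OPT}+\beta$. Here OPT is the least cost of an offline cache of size $h$ in the class, and $\beta$ depends only on $k$, $h$, and $B$.

| Offline cache | Ratio at $c=2$ | Ratio for $c\ge2$ | Source |
|---|---|---|---|
| Arbitrary subsets | $\Theta(B)$ | $\Theta(1+B/c)$ | [1] |
| Trimming (single-line or not) | $\Theta(\log B)$ | $\Theta\big(1+\frac{\log B}{\log c}\big)$ | Theorems 1, 4 |
| Rigid | $\Theta(\log\log B)$ | $\Theta\big(1+\frac{\log\log B}{\log c}\big)$ | Theorems 3, 4 |
| Rigid and single-line | $\Theta(\log^*B)$ | $\Theta(\max\{1,\log^*B-\log^*c\})$ | Theorems 2, 5 |

*Table 1: Optimal competitive ratios of online GC policies. The first row is for deterministic policies and $h\gg B$. The other rows hold for both deterministic and randomized policies.*

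***Assumptions.*** Throughout, $k\ge B\ge16$ and $c\ge2$, and the supply of blocks is unlimited. We write $\log$ for the base-2 logarithm and $\log^*$ for its iterated version. All hidden constants are absolute.

***Baseline policies.*** IBLP places an LRU Item Cache in front of an LRU Block Cache. A line of intermediate length defeats both layers. Take $\lfloor k/B\rfloor+1$ fresh blocks and visit them in round-robin order, reading one new item per visit, until the first $s=\lfloor B/(2c)\rfloor$ items of each have been read. No item repeats, and the cycle is too long for the block layer, so IBLP always misses. A rigid single-line cache pays once per block and uses space at most $(2k/B)s\le h$. Repeating with fresh blocks shows that IBLP has ratio at least $s$.

## 3 Competitive Lower Bounds

Requesting only fresh blocks shows that every ratio is at least 1. We may therefore assume that $B$ exceeds a large absolute constant and that $c\le B^{1/8}$, since otherwise the bounds in this section are $O(1)$. In particular, $h\ge B^{7/8}$. Let $W$ be the largest power of two that is at most $\sqrt B$. Our traces use only the first $W$ items of each block.

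We generate random requests in continuous time, at almost surely distinct times, and present them in order. Against a fixed distribution it suffices to consider deterministic policies, and we may even reveal the times to them. The *area* of a line, or of any part of a cache, is the integral of its size over time.

### 3.1 From Plans to Caches

It is easier to control the offline cache's expected occupancy than its maximum. We first show that this is enough.

A *plan* for a block is a collection of lines that serves the block's requests. Each line is held for a time interval that begins with, and includes, its load time. The plan may depend on all the random choices made for that block, but on no others.

**Lemma 1.** *Suppose that different blocks are independent, that no plan ever occupies more than $W\log B$ space, and that at each fixed time the expected total occupancy is at most $h/4$. Then a line cache of size $h$ serves the trace at expected cost at most*
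$$\mathbb E[\text{number of planned lines}]+\frac{\mathbb E[\text{number of requests}]}{\log B}.$$
*This cache is rigid if the plans are, and single-line if each plan consists of one line.*

*Proof.* Put $b=W\log B$, and assign each request to a planned line that serves it. Cancel a line if, at its load time, the plans of the other blocks occupy more than $h/2$. Serve each request assigned to a cancelled line with a one-item line, evicted immediately.

At any time, consider the most recently loaded uncancelled line that is still held. All other such lines were present at its load time and were at least as long then. Together they occupy at most $h/2+b\le h-1$, so the cache is feasible.

Now condition on the random choices of one block, which fixes its load times. At such a time, the occupancy of the other blocks is a sum of independent variables in $[0,b]$ with mean at most $h/4$. Its variance is at most $bh/4$. By Chebyshev's inequality, each line is cancelled with probability at most $4b/h\le1/\log B$. ∎

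Our first two bounds run many copies of a short experiment. An *episode of depth* $d$, where $1\le d\le\log B-1$, is a random sequence of requests to one block at times $0=t_0<t_1<\dots<t_d\le1$. It comes with a plan consisting of one line, of length at most $W$ and area at most 1.

Start $n=\lfloor hT/4\rfloor$ independent copies, in distinct blocks, at independent uniform times in $[0,T]$. Call the episode *hard* if, for every policy and every copy, the expected number of hits on requests $1,\dots,d$ is at most
$$\frac d4+\frac{dA}{20c}.\tag{1}$$
Here $A$ is the expected area that the policy devotes to that block during the episode.

**Lemma 2.** *A hard episode of depth $d$ forces ratio at least $d/4$ against single-line trimming caches. If its plan is rigid, the same holds against rigid single-line caches.*

*Proof.* At a fixed time, each plan has expected occupancy at most $1/T$. Lemma 1 therefore gives expected offline cost at most $2n$.

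The online areas sum to at most $k(T+1)$, which is at most $5cn$ for large $T$. Summing (1) over the copies bounds the expected hits by $nd/2$. At least $nd/2$ misses remain in expectation, and we let $T\to\infty$. ∎

In verifying (1), we use the fact that a policy loads from a block only when that block is requested. An item that hits must have been held since the previous request to its block.

### 3.2 Trimming Caches

After each request, a trimming cache can narrow its line around the next one. The online policy must instead keep the whole range in which that request might fall.

**Theorem 1.** *Every randomized GC policy has ratio $\Omega(1+\log B/\log c)$ against trimming caches, even single-line ones.*

*Proof.* Let $K$ be the least power of two that is at least $40c$, and let $d=\lfloor\log_KW\rfloor$. Let $I_0$ be the first $W$ items, and request item 0 at time 0. For $i=1,\dots,d$:

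1. At time $t_i=K^i/(dW)$, request a uniformly random item of $I_{i-1}$.
2. Cut $I_{i-1}$ into $K$ equal lines, and let $I_i$ be the one containing that item.

The plan loads $I_0$ at time 0 and holds $I_i$ during $(t_{i-1},t_i]$. Its area is at most $\sum_i|I_i|t_i=1$.

Let $A_i$ be the policy's expected area for this block during $(t_{i-1},t_i)$. If it holds $m$ items of $I_{i-1}$ just before $t_i$, it hits with probability $m/|I_{i-1}|$. It has also held those items for time $t_i-t_{i-1}\ge t_i/2$. So request $i$ hits with probability at most
$$\frac{2A_i}{t_i|I_{i-1}|}=\frac{2dA_i}{K}\le\frac{dA_i}{20c}.$$
The episode is therefore hard, and Lemma 2 applies with $d=\Omega(\log B/\log c)$. ∎

### 3.3 Rigid Single-Line Caches

A rigid line of unit area can be long and short-lived, or short and long-lived. A policy that hedges among $L$ such shapes can afford only about a $c/L$ fraction of each. A request just beyond that fraction still leaves about $\log(L/c)$ shapes possible, so the adversary can repeat the step.

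**Theorem 2.** *Every randomized GC policy has ratio $\Omega(\max\{1,\log^*B-\log^*c\})$ against rigid single-line caches.*

*Proof.* Let $L_0=\log W=\lfloor\frac12\log B\rfloor$ and $L_i=\lfloor\frac12\log L_{i-1}\rfloor$. Let $d$ be the least index with $L_d<(320c)^2$. Since $\lfloor\frac12\log x\rfloor\ge\log\log x$ for $x\ge640^2$,
$$\log^*B-2d-2\le\log^*L_d\le\log^*c+O(1).$$
It therefore suffices to construct a hard rigid episode of depth $d$, and we may assume $d\ge1$.

Let *zone* $a$ consist of the items $2^a,\dots,2^{a+1}-1$. Request item 0 at time 0, and put $a_0=0$. For $i=1,\dots,d$:

1. Choose $a_i$ uniformly from the $q=\lceil L_{i-1}/2\rceil$ candidates $a_{i-1},\dots,a_{i-1}+q-1$.
2. At time $t_i=2^{-a_i-L_i}$, request a uniformly random item of zone $a_i$.

We have $a_i\ge a_{i-1}$ and $a_i+L_i\le a_{i-1}+L_{i-1}-1$. Hence $t_i\ge2t_{i-1}$, and all requests lie in the first $2^{a_d+1}\le W$ items. The plan holds these items during $[0,t_d]$, with area $2^{1-L_d}\le1$.

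To prove hardness, fix $i$. Condition on the other copies, on this copy's start time, and on its choices before step $i$. For a candidate $a$, put $\theta_a=2^{-a-L_i}$, and note that $\theta_a\ge2t_{i-1}$. Let $m_a$ be the number of items of zone $a$ that the policy would hold just before $\theta_a$ if request $i$ had not yet arrived. The hit probability is
$$\frac1q\sum_a m_a2^{-a}.$$
The smallest $\lfloor q/4\rfloor$ candidates contribute at most $1/4$.

For any other candidate $a$, the event $a_i\le a$ has probability at least $1/4$. On this event $t_i\ge\theta_a$, so the policy really holds those $m_a$ items throughout $(\theta_a/2,\theta_a)$. The zones are disjoint, so its expected area $A_i$ during $(t_{i-1},t_i)$ satisfies
$$A_i\ge\frac{2^{-L_i}}8\sum_a m_a2^{-a},$$
where the sum is over these other candidates. Using $2^{L_i}\le\sqrt{L_{i-1}}$, the hit probability is at most
$$\frac14+\frac{8\cdot2^{L_i}A_i}{q}\le\frac14+\frac{16A_i}{\sqrt{L_{i-1}}}\le\frac14+\frac{A_i}{20c}.$$
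Removing the conditioning and summing over $i$ gives (1). ∎

### 3.4 Rigid Caches with Many Lines

With several lines per block, the offline cache can find spatial locality in a trace that was generated without any. View the requests as random points in the item–time plane, so that a rigid line is a rectangle. A given rectangle is $c$ times denser than average, with $m$ points, with probability about $c^{-m}$. When $L$ aspect ratios are available, we can hope to find such rectangles for $m\approx\log L/\log c$.

The difficulty is to cover almost all the points, although each rectangle we select changes the distribution of those that remain. Working from narrow rectangles to wide ones preserves enough independence.

**Theorem 3.** *Every randomized GC policy has ratio $\Omega(1+\log\log B/\log c)$ against rigid line caches.*

*Proof.* Let $L$ be the largest power of two with $L^{2L}\le W$, and put $K=L^2$. Then $\log L=\Theta(\log\log B)$, so we may assume $c\le L/100$. Let $C$ be the least power of two that is at least $12c$. Thus $4C<L$.

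*The trace.* Take the first $W$ items of each of $\lceil2k/W\rceil$ blocks. This gives $N$ items, with $2k\le N\le3k$. Request each according to an independent rate-1 Poisson process on $[0,T)$, where $T$ is a large integer. Each request is uniform and independent of the past, so any policy has expected cost at least $NT/2$.

*The plan.* We cover the requests of each block in rounds. Let $u_j$ be the expected number of its requests still uncovered after round $j$, divided by $WT$. These numbers are deterministic, and $u_0=1$. Round $j$ takes place if $u_{j-1}\ge4C/L$, as follows.

1. Let $m_j$ be the largest power of two with $\big(u_{j-1}/(4C)\big)^{m_j}\ge1/L$. Put $\tau_j=m_j/(CK^j)$.
2. Partition the items into consecutive intervals of length $K^j$, and time into half-open intervals of length $\tau_j$. Their products are the *$j$-boxes*, each of area $m_j/C$.
3. Select every $j$-box containing at least $m_j$ uncovered requests. It becomes a rigid line of the plan and covers its requests.

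After the last round, each uncovered request gets a one-item line held for an instant.

The choice of $m_j$ gives
$$\frac{\ln L}{2\ln(4C/u_{j-1})}\le m_j\le\log L.\tag{2}$$
The $m_j$ are nonincreasing powers of two, so the time partitions are nested.

*Each round makes progress.* We claim that $u_{j-1}-u_j\ge1/L$. By induction, this also shows that every round has $j\le L$, so its boxes have width $K^j\le W$.

Write $u=u_{j-1}$ and $m=m_j$. Cut each $j$-box into $K$ *cells* of width $K^{j-1}$ and area $\alpha=m/(CK)$. All earlier boxes have width at most $K^{j-1}$. Whether a request is uncovered therefore depends only on the requests to its own interval of $K^{j-1}$ items. It follows that the numbers of uncovered requests in the $K$ cells of a box are independent.

All cells have the same distribution. Across item intervals this is immediate. Across time, exchange two round-$i$ time intervals that lie in the same round-$(i-1)$ interval, or any two if $i=1$. This preserves the distribution of requests and maps boxes to boxes in every round. Such exchanges, with $i\le j$, can take any round-$j$ interval to any other.

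The number $X$ of uncovered requests in a cell thus has mean $u\alpha$. It is at most the total number $V$ of requests in the cell, which is Poisson with mean $\alpha\le1/L\le u$. Hence
$$\Pr[X\ge1]\ge\mathbb E X-\mathbb E\binom V2=u\alpha-\frac{\alpha^2}2\ge\frac{u\alpha}2.$$
Split the cells of a box into $m$ groups of $K/m$. Each group independently contains an uncovered request with probability at least
$$1-e^{-u/(2C)}\ge\frac u{4C}.$$
So the box is selected with probability at least $(u/(4C))^m\ge1/L$. When selected, it covers at least $m$ new requests in area $m/C$. This proves the claim.

*Space and cost.* All $j$-boxes are selected with the same probability $\pi_j$. Counting newly covered requests gives $\pi_j\le(u_{j-1}-u_j)/C$. The expected total occupancy at a fixed time is therefore at most $N\sum_j\pi_j\le N/C\le h/4$. Each plan occupies at most $LW+1\le W\log B$.

By (2), and because $\ln(4C/u)$ decreases in $u$, the expected number of lines divided by $NT$ is at most
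$$\sum_j\frac{u_{j-1}-u_j}{m_j}+\frac{4C}L\le\frac2{\ln L}\int_0^1\ln\frac{4C}u\,du+\frac{\ln(4C)}{\ln L}=O\Big(\frac{\log c}{\log L}\Big).$$
We bounded $4C/L$ using the fact that $x/\ln x$ increases for $x\ge e$.

Lemma 1 gives $\mathbb E[\mathrm{OPT}]=O(NT\log c/\log\log B)$. Comparing with the online cost and letting $T\to\infty$ completes the proof. ∎

## 4 Competitive Upper Bounds

In this section $c\ge2$ is a parameter of the policy, and we need only $h\le k/c$.

### 4.1 Policy Descriptions

Both policies maintain a *wanted set* $H$ of items and a virtual clock. They ignore hits. On a miss to item $p$, they take three steps.

1. Update the state of $p$'s block. This adds to $H$ only items of that block.
2. Run the clock until $|H|\le k-1$. The set $H$ only shrinks while the clock runs.
3. Set the cache contents to $H\cup\{p\}$.

These steps define a valid GC policy, and a missed item is never in $H$ when it is requested.

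***Weighted Windows.*** This policy keeps a weight for each line that the offline cache might approximately be holding. Put $\mu=1/20$, $\ell_i=(1+\mu)^i$, and $J=\lceil\log_{1+\mu}B\rceil$. Identify item $x$ with the segment $[x,x+1]$. For $0\le i\le J$, the *windows of level* $i$ in a block are the intervals
$$S=[\,a\mu\ell_i,\ a\mu\ell_i+(1+\mu)\ell_i\,],\qquad a=0,1,\dots,\lfloor B/(\mu\ell_i)\rfloor.$$
A window of length $|S|$ contains at most $|S|$ items. Its *children* are the windows one level lower in the same block that intersect it. The spacing of the left endpoints gives three facts.

- A line of length $s$ lies in a window of every level $i$ with $\ell_i\ge s$. At the least such level, that window has length at most $(1+\mu)^2s$.
- Each item lies in at most $D=22(J+1)$ windows.
- Each window has at most $(1+\mu)(2+\mu)/\mu+1<50$ children.

Every window has a weight $z_S$, initially equal to the *floor* $\mu/D$. The *score* of an item is $Z(p)=\sum_{S\ni p}z_S$, and $H=\{p:Z(p)>1\}$. Put $\lambda=4c/5$ and $\kappa=\mu/50$.

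On a miss to $p$, multiply the weight of every window containing $p$ by $\lambda$. Then visit the block's windows from the top level down. At each window $S$, raise any child's weight that is below $\kappa z_S$ to $\kappa z_S$.

While the clock runs, each weight above the floor decays at rate $|S|z_S$, stopping when it reaches the floor.

***Padded Hull.*** Here each block is either idle or in a *phase*. A miss to an idle block opens a phase. The *age* $t$ of the phase is the clock time since it opened. Its *hull* is the shortest line containing all its missed items. Let $s$ be the length of the hull, and put $x=st$. The phase closes as soon as $x\ge1$, whether through the clock or through a miss. A miss that closes a phase belongs to that phase.

An idle block contributes nothing to $H$. A block in a phase contributes the items at distance less than
$$r=\frac{c}{4t\ln^2(e^2/x)}=\frac{cs}{4x\ln^2(e^2/x)}$$
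from its hull, with $r=\infty$ at age 0. The function $x\ln^2(e^2/x)$ increases on $(0,1]$, so $r$ decreases while the clock runs.

### 4.2 The Upper Bounds

***Accounting for area.*** We now measure area in clock time. While the clock runs after a miss, regard the offline cache as frozen in the state in which it serves that request. Let $M$ be the number of online misses and $Y$ the final clock reading. The offline lines have total area at most $hY$. Whenever the clock runs, $|H|\ge k$.

Each proof first bounds $Y$. It then shows that an offline line on which the policy misses many times must have large area.

**Theorem 4.** *Weighted Windows has ratio $O(1+\log\log B/\log c)$ against rigid line caches and $O(1+\log B/\log c)$ against trimming line caches.*

*Proof.* After every update, $z_{S'}\ge\kappa z_S$ for each child $S'$ of $S$. This also holds initially. Decay preserves it, because the child decays more slowly and both weights have the same floor.

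*Bounding the clock.* Let $\Phi=\sum_S(z_S-\mu/D)$, which starts at 0 and is never negative. Consider a miss to $p$. Let $\delta_S$ be the increase in $z_S$ from the multiplication, and $\Delta_S$ its increase over the whole update. Since $Z(p)\le1$, we have $\sum_S\delta_S\le\lambda-1$. The invariant held before the miss, so
$$\Delta_{S'}\le\delta_{S'}+\kappa\sum_{S\text{ parent of }S'}\Delta_S.$$
Summing and using $50\kappa=\mu$ shows that $\Phi$ rises by at most $(\lambda-1)/(1-\mu)$.

Windows at the floor contribute at most $\mu$ to any score. While the clock runs, $\Phi$ therefore falls at rate
$$\sum_{S\text{ above the floor}}|S|z_S\ \ge\ \sum_{p\in H}(Z(p)-\mu)\ \ge\ (1-\mu)k.$$
Thus $(1-\mu)^2kY\le(\lambda-1)M$. Since $(21/19)^2<5/4$,
$$(1+\mu)^2hY\le\frac{5(\lambda-1)}{4c}M=\Big(1-\frac1\lambda\Big)M.\tag{3}$$

*Bounding the misses on one line.* Assign each online miss to an offline line that serves it. Fix a line $Q$ with area $A_Q$ and $n_Q\ge1$ assigned misses. We track a window $S$ containing $Q$, at the least level $i$ with $\ell_i\ge|Q|$.

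If trimming lowers this level, we descend one level at a time through windows containing the trimmed line. Each is a child of the previous one, so each step lowers $\ln z_S$ by at most $\ln(1/\kappa)$. There are at most $J$ such steps over the life of $Q$.

The tracked value $\ln z_S$ starts at no less than $\ln(\mu/D)$. Each assigned miss raises it by at least $\ln\lambda$, and other updates cannot lower it. Decay lowers it by at most $(1+\mu)^2A_Q$ in total. Just before the last assigned miss it is at most 0, because the missed item has score at most 1. Hence
$$(n_Q-1)\ln\lambda\le(1+\mu)^2A_Q+G,$$
where
$$G=\begin{cases}\ln(D/\mu)=O(\log\log B)&\text{for rigid caches,}\\ \ln(D/\mu)+J\ln(1/\kappa)=O(\log B)&\text{for trimming caches.}\end{cases}$$

Summing over lines and applying (3) gives
$$M\Big(\ln\lambda-1+\frac1\lambda\Big)\le(G+\ln\lambda)\,\mathrm{OPT}.$$
For $\lambda\ge8/5$, the factor multiplying $M$ is at least $\frac15\ln\lambda$. So $M\le5(1+G/\ln\lambda)\,\mathrm{OPT}$, and $\ln\lambda=\Theta(\log c)$. ∎

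Against a rigid single-line cache, all misses to a block between two offline loads must lie in the same line. Padded Hull uses this to locate the line much faster.

**Theorem 5.** *Padded Hull has ratio $O(\max\{1,\log^*B-\log^*c\})$ against rigid single-line caches.*

*Proof.* Let $P$ be the number of phases opened. We bound $P$ and then the number of misses in each phase.

*The number of phases.* A phase contributes at most $s+2r$ items to $H$. Since $s$ never decreases and $st<1$ while the phase is open, $\int s\,dt\le1$. Between misses $dt/t=dx/x$, and misses only increase $x$. Therefore
$$\int2r\,dt\le\frac c2\int_0^1\frac{dx}{x\ln^2(e^2/x)}=\frac c4.$$
It follows that $kY\le(1+c/4)P\le3cP/4$, so $hY\le3P/4$.

Consider two consecutive phases of one block. If different offline lines serve their opening misses, charge the earlier phase to the load of the later line. Otherwise one rigid line is held throughout the earlier phase. It is the only offline line in that block, so it contains the phase's final hull. Its area during the phase is then at least $st\ge1$.

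Charge the last phase of each block to the line that serves the block's first miss. No load is charged twice, and the areas we counted are disjoint. Thus $P\le\mathrm{OPT}+hY$, which gives $P\le4\,\mathrm{OPT}$.

*The misses in a phase.* Number the misses after the opening one $1,2,\dots$. Each occurs at positive age. Let $x_j$ be the value of $x$ just before miss $j$, and put $y_j=\ln(e^2/x_j)$. The $y_j$ are nonincreasing.

Miss $j$ is at distance at least $r$ from the hull, so it raises $x$ by at least $rt=c/(4y_j^2)$. Consequently
$$y_{j+1}\le\ln(4e^2y_j^2/c)\le3+2\ln y_j.$$
At miss 1 we must have $r<B$. This gives $x_1y_1^2>1/(2B)$, and so $y_1=O(\log B)$.

By the recurrence, there is an absolute constant $\bar y\ge1$ such that $y_{j+2}\le\log y_j$ whenever $y_j>\bar y$. After $O(\max\{1,\log^*B-\log^*c\})$ misses, either the phase has closed or $y_j\le\max\{\bar y,\sqrt c/2\}$. From then on each miss raises $x$ by at least $1/(2\bar y^2)$, so a constant number of further misses closes the phase. ∎

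### 4.3 Applying the Bounds

Both policies are tuned to $c$, and each targets particular kinds of line cache. Beckmann et al. [1] observe a similar dependence on the offline size when tuning IBLP. Against line caches, layering removes both dependences at a constant-factor cost.

**Corollary 1.** *One deterministic GC policy, depending only on $k$ and $B$, satisfies all the bounds of Theorems 4 and 5, with $c=k/h$, for every $h\le k/8$.*

*Proof.* For $j\ge0$, put $c_j=2^{2^j}$ and $k_j=\lfloor k/2^{j+2}\rfloor$. Whenever $k_j\ge c_j$, run one copy of each policy with size $k_j$ and parameter $c_j$. The cache holds the union of these layers, which has size at most $k$.

Pass a request to the layers only if it misses in all of them. Every layer then sees the same subtrace and misses on all of it. Deleting requests cannot increase OPT, so the combined policy inherits each layer's guarantee.

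Given $c\ge8$, choose the largest $j$ with $2^{j+2}c_j\le c$. Then $k_j\ge c_jh$, so Theorems 4 and 5 apply to the two layers with index $j$. By maximality, $c<2^{j+3}c_j^2\le c_j^5$. Hence $\log c_j\ge\frac15\log c$ and $\log^*c_j\ge\log^*c-O(1)$. ∎

## 5 Conclusion

The linear penalty in GC Caching depends on the offline cache's ability to select scattered items. With twice the space, an online policy loses only $\Theta(\log\log B)$ against the best choice of rigid lines in hindsight. Allowing the offline cache to trim raises the loss to $\Theta(\log B)$. Limiting it to one rigid line per block lowers the loss to $\Theta(\log^*B)$. Randomization changes none of these orders of growth.

Our policies use the GC model's freedom to evict items individually. The lower bounds also apply to online caches that must themselves use rigid lines, but we do not know whether such caches can match them. We also leave open the optimal ratios for $h>k/2$.
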